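\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm,natbib,hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\op}[1]{\|#1\|_{\mathsf{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Balancing Quadratic Forms Below the Hanson-Wright Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-40pt}

\begin{abstract}
For a random sign vector $X$, the Hanson-Wright inequality places $X^\T MX$ within about $\|M\|_F$ of $\tr M$. We show that for a well-chosen vector the Frobenius norm disappears, even when many forms must be handled at once. Given symmetric $n\times n$ matrices $M_1,\dots,M_m$ and any norm on $\R^m$, there are signs for which the vector of errors has norm at most $C\log^5(2n)\op{\sum_k M_k^2}^{1/2}$ times the expected norm of a standard Gaussian. Up to the logarithmic factor, this extends Banaszczyk's vector balancing theorem from linear to quadratic forms. For real vectors we make the $k$th error at most $C\sqrt m\,\op{M_k}$ in every dimension. This is optimal, and gives a sharp tradeoff between rank and error for semidefinite programs.
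\end{abstract}

\section{Balancing Quadratic Forms}

Let $M_{1:m}$ be real symmetric $n\times n$ matrices. Throughout, $G$ is a standard Gaussian vector and $C,c>0$ are universal constants that may change from line to line. The Hanson-Wright inequality \citep{rv,ziemann} and a union bound produce $x\in\{\pm1\}^n$ with
\begin{equation}\label{eq:union}
|x^\T M_kx-\tr M_k|\le C\left(\|M_k\|_F\sqrt{\log 2m}+\op{M_k}\log 2m\right),\qquad k\in[m].
\end{equation}
The Frobenius norm can be as large as $\sqrt n\,\op{M_k}$, and random signs cannot avoid it. Our two results show that it is no obstruction to the existence of a good $x$.

\begin{theorem}\label{thm:signs}
For every norm $\|\cdot\|$ on $\R^m$ there is $x\in\{\pm1\}^n$ such that
\begin{equation}
\left\|\left(x^\T M_kx-\tr M_k\right)_{k\in[m]}\right\|\le C\log^5(2n)\,\Big\|\sum_{k=1}^m M_k^2\Big\|_{\mathsf{op}}^{1/2}\,\E\|G\|.
\end{equation}
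\end{theorem}

\begin{theorem}\label{thm:real}
For every integer $r\ge1$ there are $x_1,\dots,x_r\in\R^n$ such that
\begin{equation}
\Big|\frac1r\sum_{i=1}^r x_i^\T M_kx_i-\tr M_k\Big|\le C\,\frac{\sqrt m}{r}\,\op{M_k},\qquad k\in[m].
\end{equation}
For all $m$ and $r\le c\sqrt m$, the factor $\sqrt m/r$ is optimal up to a universal constant.
\end{theorem}

The theorem of \citet{ban} says that vectors $v_{1:N}$ in the Euclidean unit ball have a signed sum of norm at most $C\,\E\|G\|$. Up to the logarithmic factor, this is the special case $x^\T M_kx=\sum_i v_{ik}x_ix_{N+i}$ of Theorem~\ref{thm:signs}. For the maximum norm and $\op{M_k}\le1$, Theorem~\ref{thm:signs} replaces the $\sqrt n$ in \eqref{eq:union} by $\sqrt m$ times logarithms. It also exploits locality. Take $m$ graphs of maximum degree $D$ on the same $n$ vertices, with each vertex non-isolated in at most $t$ of them. Their adjacency matrices satisfy $\op{\sum_kM_k^2}\le tD^2$. Hence one bipartition cuts half the edges of every graph, up to an error $CD\sqrt{t\log 2m}\,\log^5(2n)$. We do not know whether the factor $\log^5(2n)$ can be removed.

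Theorem~\ref{thm:real} is a quadratic counterpart, for real vectors, of the dimension-free $O(\sqrt m)$ bound of \citet{spencer}. Applied to the matrices $X^{1/2}M_kX^{1/2}$, it shows that every $X\succeq0$ admits an $X'\succeq0$ of rank at most $r$ with
\begin{equation}\label{eq:sdp}
|\tr M_kX'-\tr M_kX|\le C\,\frac{\sqrt m}{r}\,\op{X^{1/2}M_kX^{1/2}},\qquad k\in[m].
\end{equation}
Rank $\sqrt{2m}$ allows zero error \citep{barvinok,pataki}. Below that rank, Gaussian rounding gives errors that decay as $r^{-1/2}$ and scale with the trace or the Frobenius norm \citep{syz}. Inequality \eqref{eq:sdp} gives the optimal operator norm bound for all ranks up to $c\sqrt m$.

The closest general result that we know is due to \citet{br}. They solve the equations $x^\T M_kx=\tr M_k$ exactly over $\R^n$ when a Frobenius-orthonormal basis $B_{1:m}$ of the span satisfies $\op{\sum_kB_k^2}\le c/m$. Our theorems are approximate but need no hypothesis. For the particular forms given by the autocorrelations of a binary sequence, a bound of order $\sqrt n$ was obtained recently \citep{psl}. The non-additive discrepancy of \citet{hmms} measures $f(x)-f(-x)$, which vanishes for quadratic forms. In the matrix Spencer theorem \citep{as} the signs multiply the matrices, so that problem is linear in the signs.

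The difficulty is that the map $x\mapsto x^\T Mx$ is even, and the set of good vectors is not convex. Our way around this is to \emph{trade errors for covariance}. We write the current errors as $(\tr M_kH)_k$ plus a small remainder, where $H$ has small operator norm. The first part is then cancelled on average by subtracting $H$ from the covariance of randomness that has not yet been used. To estimate the new errors we use the martingale structure of hollow (diagonal-free) quadratic forms, following \citet{ziemann}.

We write $|x|$ for the Euclidean norm, $\|M\|_*$ for the nuclear norm, $|M|=(M^2)^{1/2}$ and $\ip ME=\tr ME$. Given symmetric matrices $A_{1:m}$, put
\[
\A(E)=(\ip{A_k}{E})_{k\in[m]},\qquad A_w=\sum_kw_kA_k\quad(w\in\R^m).
\]
A random vector $Y$ is $\nu$-sub-Gaussian if $\E e^{\ip\theta Y}\le e^{\nu|\theta|^2/2}$ for all $\theta$. We use two standard estimates. For symmetric $N$ \citep[Lemma 1]{ziemann},
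\begin{equation}\label{eq:gauss}
\E\exp(G^\T NG-\tr N)\le\exp(2\|N\|_F^2)\qquad\text{if }\op N\le1/3.
\end{equation}
If $Y$ is $\nu$-sub-Gaussian and $Q\succeq0$, then $\E e^{Y^\T QY}\le\E e^{\nu G^\T QG}$ \citep{hkz}. Therefore
\begin{equation}\label{eq:psd}
\E e^{Y^\T QY}\le e^{2\nu\tr Q}\ \text{ if }\op Q\le\frac1{4\nu},\qquad\text{and always}\quad
\P\left(Y^\T QY>2\nu\tr Q+4\nu t\op Q\right)\le e^{-t}.
\end{equation}

\section{The Proof for Signs}\label{sec:signs}

Let $A_k$ be the hollow of $M_k$, that is, $M_k$ with its diagonal removed. For sign vectors, $x^\T M_kx-\tr M_k=x^\T A_kx$. The number $\op{\sum_kM_k^2}^{1/2}$ is the operator norm of the block column formed by the $M_k$. The diagonal of $M_k$ is the average of $DM_kD$ over diagonal sign matrices $D$. So passing to $A_k$ at most doubles this number. Next, restrict the norm to the range of $\A$ and use orthonormal coordinates there. This leaves $\sum_kA_k^2$ unchanged and does not increase $\E\|G\|$. After rescaling and padding with zeros, we may thus assume that
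\begin{equation}\label{eq:normal}
\sum_kA_k^2\preceq I,\qquad\E\|G\|=1,\qquad m\le n^2,\qquad\ell\triangleq\log n\text{ exceeds a large universal constant.}
\end{equation}
Let $W$ be the unit ball of the dual norm. For $w\in W$ we have $\op{A_w}\le|w|=\sqrt{\pi/2}\,\E|\ip wG|\le2$. In particular $\|\A(E)\|\le2\|E\|_*$. We must find signs with $\|\A(xx^\T)\|\le C\ell^5$.

Our first lemma turns a bound of Hanson-Wright type into the trade described above.

\begin{lemma}\label{lem:trade}
Assume \eqref{eq:normal} and let $0<\alpha\le1\le\beta$. Let $Z$ be a random symmetric matrix and $\Omega$ an event on which $\|Z\|_*\le10n$. Suppose that for every hollow symmetric $M$ and $t\ge1$,
\[
\P\left(\Omega\cap\{\ip MZ>\alpha\|M\|_*+\beta t\op M\}\right)\le7e^{-t}.
\]
Then on $\Omega$, outside an event of probability at most $1/n$, there is a symmetric $H$ with
\[
\op H\le C\alpha\ell\qquad\text{and}\qquad\|\A(Z-H)\|\le C\beta\ell^{3/2}.
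\]
\end{lemma}

\paragraph{The construction.}
We build vectors $y_j$ whose distance to the vertices of the cube halves in each round. Put
\[
\delta_j=2^{-j},\qquad b_j=1-2\delta_j,\qquad a_j=\frac{\delta_j^2}{100\ell},\qquad J=\lceil2\log_2n\rceil.
\]
All vectors and matrices of rounds $0$ and $1$ are zero, and these rounds count as successful. For $j=2,\dots,J$, let $V_j$ be the $m\times n$ matrix with rows $(A_ky_{j-2})^\T$, and set
\[
P_j=V_j^\T\left(V_jV_j^\T+\ell^6\delta_j^{-1}I\right)^{-1}V_j.
\]
Let $\Omega_{j-1}$ be the event that all rounds before $j$ succeeded. On $\Omega_{j-1}$ we draw the following two vectors, independently given the past.
\begin{itemize}
\item The rounding noise $\zeta_j$ has independent centered coordinates with $y_{j-1,i}+\zeta_{j,i}\in\{\pm b_j\}$.
\item The correction is $\eta_j=\Sigma_j^{1/2}G_j$, where $\Sigma_j=a_jI-H_{j-1}$ and $G_j$ is a fresh standard Gaussian.
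\end{itemize}
Off $\Omega_{j-1}$ we take $\zeta_j=0$ and $\Sigma_j=0$. Now define
\begin{align*}
\xi_j&=(I-P_j)\zeta_j,\qquad y_j=y_{j-1}+\xi_j+\eta_j,\\
Z_j&=y_jy_j^\T-y_{j-1}y_{j-1}^\T-\Sigma_j-y_{j-2}\xi_j^\T-\xi_jy_{j-2}^\T.
\end{align*}
Round $j$ succeeds if the following hold, where $C_1$ is a universal constant fixed below.
\begin{enumerate}
\item[(i)] $\|P_j\zeta_j\|_\infty\le\delta_j/2$ and $\|\eta_j\|_\infty\le\delta_j/2$.
\item[(ii)] $\sum_k(A_ky_j)_i^2\le\ell^3$ for every $i\in[n]$.
\item[(iii)] Some symmetric $H_j$ has $\op{H_j}\le a_{j+1}$ and $\|\A(Z_j-H_j)\|\le C_1\ell^4$. We pick the one of least Frobenius norm.
\end{enumerate}
The factor $I-P_j$ damps the first order effect of the rounding. Related linear feedback appears in \citet{als} and \citet{hssz}. Let $\mathcal F_j$ denote the history up to round $j$. The delay in the definition of $V_j$ makes $P_j$ measurable with respect to $\mathcal F_{j-2}$, which will matter.

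On $\Omega_{j-1}$, condition (i) gives $1-6\delta_j\le|y_{j-1,i}|\le b_j$, and (iii) gives $0\preceq\Sigma_j\preceq2a_jI$. So round $j$ is well defined and, conditionally on $\mathcal F_{j-1}$,
\begin{equation}\label{eq:zeta}
|\zeta_{j,i}|\le2,\qquad\E\zeta_{j,i}^2\le8\delta_j,\qquad\E|\zeta_{j,i}|\le8\delta_j.
\end{equation}
On $\Omega_{j-2}$, condition (ii) says that the columns of $V_j$ have squared length at most $\ell^3$. Hence
\begin{equation}\label{eq:P}
0\preceq P_j\preceq I,\qquad P_j\preceq\delta_j\ell^{-6}V_j^\T V_j,\qquad|P_je_i|^2\le(P_j)_{ii}\le\delta_j\ell^{-3}.
\end{equation}
Each $\zeta_{j,i}$ lies in an interval of length $2$ given the past. By Hoeffding's lemma $\xi_j$ is conditionally $1$-sub-Gaussian, and so is $\eta_j$. Thus $y_j$ and $y_{j-1}+\xi_j$ are $\nu$-sub-Gaussian with $\nu=2J\le C\ell$.

On $\Omega_{j-1}$, conditions (i) and (ii) fail with total probability at most $1/n$. Indeed, by \eqref{eq:zeta} and \eqref{eq:P}, $(P_j\zeta_j)_i$ has conditional variance at most $8\delta_j^2\ell^{-3}$ and summands bounded by $2\delta_j\ell^{-3}$. By Bernstein's inequality it exceeds $\delta_j/2$ in absolute value with probability at most $2e^{-c\ell^3}$. For $\eta_{j,i}$ the corresponding probability is at most $2n^{-6}$. For (ii), apply \eqref{eq:psd} to $Q=\sum_kA_ke_ie_i^\T A_k$, whose trace is at most $1$.

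\paragraph{The second order error.}
We turn to (iii). We claim that for hollow symmetric $M$ and $t\ge1$,
\begin{equation}\label{eq:tail}
\P\left(\Omega_{j-1}\cap\left\{\ip M{Z_j}>C\delta_j^2\ell^{-5/2}\|M\|_*+C\ell^{5/2}t\op M\right\}\right)\le7e^{-t}.
\end{equation}
The power $\delta_j^2$ is the point, since it matches the covariance available in the next round. It comes from the next two lemmata. The first is a martingale version of the sparse Hanson-Wright inequality of \citet{zhou}.

\begin{lemma}\label{lem:sparse}
Let $0<p\le1$ and let $\omega_1,\omega_2,\dots$ be a finite adapted sequence such that, conditionally on the past, $\E e^{\lambda\omega_i}\le1-p+pe^{4\lambda^2}$ for all $\lambda\in\R$. If $N$ is a fixed hollow symmetric matrix with $\op N\le c$, then $\E\exp(\omega^\T N\omega)\le\exp(Cp^2\|N\|_F^2)$.
\end{lemma}

\begin{lemma}\label{lem:trunc}
Let $\zeta$ have independent centered coordinates with $|\zeta_i|\le2$ and $\E\zeta_i^2\le v$, and let $0\preceq P\preceq I$. Then $\E\left[e^{\ip\theta{P\zeta}}\mathbf 1\{\|P\zeta\|_\infty\le v\}\right]\le e^{Cv|\theta|^2}$ for every $\theta$.
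\end{lemma}

We also record that a centered variable with $|\zeta|\le2$ and $\E\zeta^2\le v$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{\lambda\zeta}\le1+\frac v4\left(e^{2|\lambda|}-1-2|\lambda|\right)\le1+\frac v4\left(e^{4\lambda^2}-1\right),
\end{equation}
which is at most $e^{Cv\lambda^2}$ when $|\lambda|\le1$.

To prove \eqref{eq:tail} we may assume $\op M=\ell^{-5/2}$. Drop the index $j$, mark objects from round $j-1$ by a prime, and put
\[
z=y_{j-2},\qquad h'=\eta'-P'\zeta',\qquad\text{so that}\quad y'=z+\zeta'+h'.
\]
Let $d\in\R^n$ be the diagonal of $(I-P)M(I-P)$ and let $N$ be its hollow. Both are $\mathcal F_{j-2}$-measurable. Since $M$ is hollow, $d_i=\ip{Pe_i}{M(P-2I)e_i}$. By \eqref{eq:P}, on $\Omega_{j-2}$,
\begin{equation}\label{eq:d}
\|d\|_\infty\le\op M,\qquad|d|^2\le4\delta\|M\|_F^2,\qquad\|d\|_1\le3\|MP\|_*\le3\sqrt{\|M\|_*\tr(|M|P)}.
\end{equation}
On $\Omega_{j-1}$ we have $(y_i'+\zeta_i)^2=b^2$ and $(z_i+\zeta_i')^2=b'^2$. It follows that
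\[
\zeta_i^2=-2y_i'\zeta_i-2z_ih_i'+(b^2-b'^2)-(2\zeta_i'h_i'+h_i'^2).
\]
Substituting this into $\xi^\T M\xi=\zeta^\T N\zeta+\sum_id_i\zeta_i^2$ gives $\ip MZ=U_1+\dots+U_7$ on $\Omega_{j-1}$, where
\begin{align*}
U_1&=2(\xi'+\eta')^\T M\xi+\zeta^\T N\zeta,&U_2&=2(y'+\xi)^\T M\eta,&U_3&=\eta^\T M\eta-\ip M\Sigma,\\
U_4&=-2\sum_id_iy_i'\zeta_i,&U_5&=-2\sum_id_iz_ih_i',&U_6&=(b^2-b'^2)\sum_id_i,\\
U_7&=-\sum_id_i(2\zeta_i'h_i'+h_i'^2).
\end{align*}
The first five terms each satisfy
\begin{equation}\label{eq:five}
\E\left[e^{U}\mathbf 1_{\Omega_{j-1}}\right]\le\exp\left(C\delta^2\|M\|_F^2\right),
\end{equation}
for the following reasons.
\begin{itemize}
\item $U_1$ is a hollow quadratic form in the sequence $\omega=(\zeta',\sqrt\delta\,G',\zeta)$. Its matrix is $\mathcal F_{j-2}$-measurable. Since $\op{\Sigma'}\le\delta$, its operator and Frobenius norms are at most $C$ times those of $M$. Given $\mathcal F_{j-2}$, Lemma~\ref{lem:sparse} applies with $p=4\delta$. Its hypothesis follows from \eqref{eq:zeta} and \eqref{eq:mgf}, and from Jensen's inequality for the Gaussian coordinates.
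\item For $U_2$, integrating out $\eta$ leaves at most $\E\exp(4a|M(y'+\xi)|^2)$. Now use \eqref{eq:psd} and $\nu a\le C\delta^2$.
\item For $U_3$, condition on $\mathcal F_{j-1}$ and use \eqref{eq:gauss}.
\item For $U_4$, condition on $\mathcal F_{j-1}$. The coefficients are at most $1$ in absolute value, so \eqref{eq:mgf} gives $e^{C\delta|d|^2}$. Then use \eqref{eq:d}.
\item For $U_5$, condition on $\mathcal F_{j-2}$. The event $\Omega_{j-1}$ forces $\|P'\zeta'\|_\infty\le\delta$, and $\eta'$ is an independent Gaussian with covariance at most $\delta I$. Lemma~\ref{lem:trunc} with $v=16\delta$ again gives $e^{C\delta|d|^2}$.
\end{itemize}
We have $\|M\|_F^2\le\ell^{-5/2}\|M\|_*$. By \eqref{eq:five} and Markov's inequality, each of these five terms is therefore at most $C\delta^2\ell^{-5/2}\|M\|_*+t$ on $\Omega_{j-1}$, outside an event of probability $e^{-t}$.

For the last two terms put $R=\|M\|_*+t\op M$ and $Q=\sum_kA_k|M|A_k$. By \eqref{eq:normal}, $\tr Q\le\|M\|_*$ and $\op Q\le\op M$. So \eqref{eq:P} and \eqref{eq:psd} show that, outside an event of probability $e^{-t}$,
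\[
\tr(|M|P)\le\delta\ell^{-6}z^\T Qz\le C\delta\ell^{-5}R,\qquad\text{and hence}\qquad\|d\|_1\le C\ell^{-5/2}R.
\]
As $0\le b^2-b'^2\le4\delta$ and $\sum_id_i=-\tr M(2P-P^2)$, we obtain $U_6\le8\delta\tr(|M|P)\le C\delta^2\ell^{-5}R$. Next, a sum of independent variables in $[0,B]$ exceeds twice its mean plus $Bt$ with probability at most $e^{-t}$. Apply this to $\sum_i|d_i||\zeta_i'|$ given $\mathcal F_{j-2}$, and recall that $\|h'\|_\infty\le2\delta$ on $\Omega_{j-1}$. Outside one more event of probability $e^{-t}$,
\[
U_7\le4\delta\sum_i|d_i||\zeta_i'|+4\delta^2\|d\|_1\le C\delta^2\|d\|_1+Ct\|d\|_\infty\le C\delta^2\ell^{-5/2}R+Ct\op M.
\]
Adding the seven bounds proves \eqref{eq:tail}.

When $\Omega_{j-1}$ and (i) hold, $\|Z_j\|_*\le10n$. Outside an event of probability $1/n$, Lemma~\ref{lem:trade} then supplies $H_j$ with $\op{H_j}\le C\delta_j^2\ell^{-3/2}\le a_{j+1}$ and $\|\A(Z_j-H_j)\|\le C\ell^4$. We take the last constant as $C_1$; none of the estimates depended on $C_1$. Altogether, $\P(\Omega_J)\ge1-2J/n\ge3/4$.

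\paragraph{The first order error.}
Write $V_j\xi_j=\sum_i\zeta_{j,i}u_i$, where the $u_i$ are the columns of
\[
V_j(I-P_j)=\mu(V_jV_j^\T+\mu I)^{-1}V_j,\qquad\mu=\ell^6/\delta_j.
\]
On $\Omega_{j-1}$ we have $|u_i|^2\le\ell^3$ and $\sum_iu_iu_i^\T\preceq\mu I/4$. The matrix Chernoff inequality \citep[Theorem 5.1.1]{tropp} states that independent $m\times m$ matrices $0\preceq X_i\preceq LI$ satisfy $\E\op{\sum_iX_i}\le2\op{\sum_i\E X_i}+L\log m$. Condition on $\mathcal F_{j-1}$ and symmetrize with independent standard Gaussians $g_i$. Comparing Gaussian covariances, we find
\begin{equation}\label{eq:linear}
\E\|V_j\xi_j\|\le C\,\E\Big\|\sum_ig_i\zeta_{j,i}u_i\Big\|\le C\,\E\Big\|\sum_i\zeta_{j,i}^2u_iu_i^\T\Big\|_{\mathsf{op}}^{1/2}\,\E\|G\|\le C\ell^3.
\end{equation}

It remains to add up the rounds. The $A_k$ are hollow, so $\A(\Sigma_j)=-\A(H_{j-1})$ on $\Omega_J$. The definition of $Z_j$ then gives
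\[
\A(y_Jy_J^\T)=\sum_{j=2}^J\big(2V_j\xi_j+\A(Z_j-H_j)\big)+\A(H_J).
\]
By \eqref{eq:linear} and Markov's inequality, some outcome in $\Omega_J$ has $\sum_j\|V_j\xi_j\|\le C\ell^4$. For this outcome $\|\A(y_Jy_J^\T)\|\le C\ell^5$, by (iii) and $\|H_J\|_*\le1$. Finally, $x=\operatorname{sign}(y_J)$ satisfies $\|xx^\T-y_Jy_J^\T\|_*\le6n\delta_J\le1$. This proves Theorem~\ref{thm:signs}.\qed

\section{The Proof for Real Vectors}\label{sec:real}

It suffices to treat $r=1$, since the general case follows by applying it to the matrices $I_r\otimes M_k$. Discard zero matrices and put $A_k=M_k/\op{M_k}$. These need not be hollow. We seek $x$ with $\|\A(xx^\T-I)\|_\infty\le C\sqrt m$.

Logarithmic losses are no longer affordable, so we use a walk that holds each constraint fixed once it reaches a threshold, as in \citet{lm}. The walk converts covariance into mean. It is a discrete relative of the stochastic localization of \citet{eldan}.

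\begin{lemma}\label{lem:walk}
Let $y\in\R^n$, $E\succeq0$ and $\tau\ge0$. There is a random pair $(y',E')$, taking countably many values, such that $0\preceq E'\preceq E$ and $y'-y$ is $2\op E$-sub-Gaussian. Moreover, the error $f=\A(y'y'^\T+E'-yy^\T-E)$ satisfies
\[
\|f\|_\infty\le\tau,\qquad\rank E'\le\#\{k:|f_k|=\tau\},\qquad\|f_k\|_{L^{24}}\le C\left(|E^{1/2}A_ky|+\|E\|_F\right).
\]
\end{lemma}

The leftover $E'$ has small rank. However, it may be aligned with the vectors $A_ky'$, and then a second walk would make no progress. We break this alignment by exchanging $E'$ for a member of a small fixed family. Nets of positive matrices were used for matrix discrepancy by \citet{djr}. Here the additional matrix $H$ makes the size of the net independent of $n$.

\begin{lemma}\label{lem:net}
Let $\mathcal E$ be a nonempty set of symmetric matrices of Frobenius norm at most $\rho$, and let $a>0$. There is $\mathcal N\subset\mathcal E$ with $\log|\mathcal N|\le C\rho\sqrt m/a$ and the following property. For every $E\in\mathcal E$ there are $E^*\in\mathcal N$ and a symmetric $H$ with
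\[
\op H\le a\qquad\text{and}\qquad\|\A(E-E^*-H)\|_\infty\le a\sqrt m.
\]
\end{lemma}

Let $\epsilon_j=2^{-j}$. Starting from $(y_0,E_0,R_0)=(0,0,I)$, we construct triples with
\begin{equation}\label{eq:inv}
0\preceq E_j\preceq(2-2\epsilon_j)I,\qquad\rank E_j\le\epsilon_j^4m,\qquad\tfrac12\epsilon_jI\preceq R_j\preceq\tfrac32\epsilon_jI,
\end{equation}
and keep track of $\A(y_jy_j^\T+E_j+R_j)$. As long as $\epsilon=\epsilon_j$ is at least $1/m$, round $j$ has three steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:walk} to $y_j$ and $R_j-\frac\epsilon2I$ with $\tau=0$. This causes no error. It returns a vector $\tilde y$ and a matrix $0\preceq F\preceq\epsilon I$ of rank at most $m$.
\item Use Lemma~\ref{lem:net} twice, with $a=\epsilon/8$. The set of all matrices allowed for $E_j$ by \eqref{eq:inv} has $\rho\le2\epsilon^2\sqrt m$, and so has a net of size $e^{C\epsilon m}$. The set of all matrices allowed for $F$ has $\rho\le\epsilon\sqrt m$, and so has a net of size $e^{Cm}$. Both nets are deterministic. Replace $E_j$ and $F$ by net points $E^*$ and $F^*$. With $H,H'$ the accompanying matrices, put $R_{j+1}=\frac\epsilon2I+H+H'$. The error is at most $\epsilon\sqrt m/4$.
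\item Apply Lemma~\ref{lem:walk} to $\tilde y$ and $S=E^*+F^*$ with $\tau=C_2\epsilon^{1/4}\sqrt m$. Call the result $(y_{j+1},E_{j+1})$. The error is at most $\tau$.
\end{enumerate}
All of \eqref{eq:inv} now holds for $j+1$, except possibly the bound on the rank. If that bound is violated, we declare failure and leave the vector unchanged from then on.

By Lemma~\ref{lem:walk}, the vector $\tilde y$ of round $j$ is $6(j+1)$-sub-Gaussian. Every point of the first net satisfies $\tr A_kE^*A_k\le2\epsilon^4m$ and $\op{A_kE^*A_k}\le2$. Every point of the second satisfies $\tr A_kF^*A_k\le\epsilon m$ and $\op{A_kF^*A_k}\le\epsilon$. Apply \eqref{eq:psd} with a union bound over each net. However the net points were selected,
\[
|S^{1/2}A_k\tilde y|^2\le C(j+1)(\epsilon m+t)\qquad\text{outside an event of probability }2e^{-t}.
\]
Also $\|S\|_F\le3\epsilon\sqrt m$ and $\epsilon m\ge1$. So the errors $f_k$ of step 3, taken to be zero after an earlier failure, satisfy $\|f_k\|_{L^{24}}\le C\sqrt{(j+1)\epsilon m}$. For a large enough universal $C_2$,
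\[
\E\,\#\{k:|f_k|=\tau\}\le m\,(C/C_2)^{24}(j+1)^{12}\epsilon^6\le\epsilon^5m/64.
\]
By Markov's inequality, round $j$ fails with probability at most $\epsilon_j/4$. Hence with probability at least $1/2$ no round fails.

Let $J$ be the first index with $\epsilon_J<1/m$. On a successful outcome, \eqref{eq:inv} gives $E_J=0$. Apply Lemma~\ref{lem:walk} once more, to $y_J$ and $R_J$ with $\tau=0$. It returns a vector $x$ and a leftover of trace at most $\frac32\epsilon_Jm\le2$, which we discard. Then
\[
\|\A(xx^\T-I)\|_\infty\le2+\sum_{j\ge0}\left(\epsilon_j/4+C_2\epsilon_j^{1/4}\right)\sqrt m\le C\sqrt m.
\]

\paragraph{Optimality.}
Let $n=\lfloor c_1m/r\rfloor$ for a small universal $c_1$. If $r\le c\sqrt m$ with $c$ small enough, then $m$ is large and $n\ge\max(16r,\sqrt m)$. Take $M_m=I$, and let $M_{1:m-1}$ be independent standard Gaussian elements of the space of symmetric matrices with the Frobenius inner product. With probability at least $3/4$ they all have operator norm at most $C\sqrt n$.

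Let $\mathcal S$ be the set of symmetric matrices $X-tI$ of Frobenius norm one with $\rank X\le r$ and $t\in\R$. Such a matrix has the eigenvalue $-t$ at least $n-r$ times, so $|t|\le\sqrt{2/n}$ and $\|X\|_F\le3$. The Gaussian width of $\mathcal S$ is therefore
\[
\E\sup_{E\in\mathcal S}\ip{M_1}E\le3\sqrt r\,\E\op{M_1}+\sqrt{2/n}\,\E|\tr M_1|\le C\sqrt{nr}\le\sqrt m/4.
\]
By the inequality of \citet{gordon}, the mean of $\inf_{E\in\mathcal S}(\sum_{k<m}\ip{M_k}E^2)^{1/2}$ is at least $\sqrt{m-2}$ minus this width. By Gaussian concentration, the infimum is at least $\sqrt m/2$ with probability at least $3/4$. Fix matrices for which both events hold.

Now let $X\succeq0$ have rank at most $r$. If $\tr X\le n/2$, the error for $M_m$ is at least $n/2\ge\sqrt m/2$. Otherwise $\|X-I\|_F\ge n/(2\sqrt r)-\sqrt n\ge n/(4\sqrt r)$, and some $k<m$ has
\[
|\ip{M_k}{X-I}|\ge\frac{n}{8\sqrt r}\ge c\sqrt{\frac nr}\,\op{M_k}\ge c\,\frac{\sqrt m}r\,\op{M_k}.
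\]
This completes the proof of Theorem~\ref{thm:real}.\qed

\section{Proofs of Auxiliary Lemmata}

\begin{proof}[Proof of Lemma~\ref{lem:trade}]
We use Sudakov's inequality and its dual \citep[Section 3.3]{lt}. The first covers a set of Gaussian width $1$ by $e^{C/\epsilon^2}$ Euclidean balls of radius $\epsilon$. The second covers the Euclidean unit ball by $\exp(C(\E q(G))^2/\epsilon^2)$ balls of radius $\epsilon$ in any seminorm $q$. Our set $W$ has width $\E\|G\|=1$. The seminorm $q(w)=\op{A_w}$ has $\E q(G)\le\sqrt{2\log2n}$, because $\sum_kA_k^2\preceq I$ \citep[Theorem 4.1.1]{tropp}.

For $s\ge1$, cover $W$ by $e^{Cs}$ Euclidean balls of radius $1/(2\sqrt s)$. Cover each of these by $e^{Cs}$ $q$-balls of radius $\sqrt\ell/(2s)$. It follows that every subset of $W$ contains a $\sqrt\ell/s$-net for $q$ with at most $e^{Cs}$ points.

Take such nets in the sets $W_\rho=\{w\in W:\|A_w\|_*\le\rho\}$ for $\rho=1,2,4,\dots$ up to $4n$, and for $s=\ell,2\ell,4\ell,\dots$ up to the first value above $n$. Let $\pi_s(w)$ be the net point of $w\in W_\rho$. We write $w$ as the sum of the link $\pi_\ell(w)$, at most $C\ell$ further links $\pi_s(w)-\pi_{s/2}(w)$, and a remainder.

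Every link $v$ has $\|A_v\|_*\le2\rho$. The first has $q(v)\le2$, and the later one at level $s$ has $q(v)\le3\sqrt\ell/s$. There are $e^{Cs}$ possible links at level $s$. Apply the hypothesis to each of them with $t=C's$, for a large universal $C'$. As $s\ge\log n$, the total failure probability over all $\rho$ and $s$ is at most $1/n$. The remainder contributes at most $(\sqrt\ell/n)\|Z\|_*\le10\sqrt\ell$. Choosing for each $w$ the least possible $\rho$, we obtain
\[
\ip w{\A(Z)}=\ip{A_w}Z\le C\alpha\ell\|A_w\|_*+C\beta\ell^{3/2}\qquad\text{for all }w\in W.
\]
On the boundary of $W$, the right hand side is the support function of the compact convex set $\{\A(H)+u:\op H\le C\alpha\ell,\ \|u\|\le C\beta\ell^{3/2}\}$. So this set contains $\A(Z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $\chi_i$ be Bernoulli with mean $p$ and $g_i$ standard Gaussian, all independent of each other and of $\omega$. The assumed bound is the moment generating function of $\sqrt8\chi_ig_i$. Since $N$ is hollow, the exponent is affine in each coordinate. As in \citet{ziemann}, we may therefore replace the $\omega_i$ by $\sqrt8\chi_ig_i$ one at a time, from last to first, and the expectation never decreases. Applying \eqref{eq:gauss} given $\chi$,
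\[
\E\exp(\omega^\T N\omega)\le\E\exp\Big(\sum_{i<l}\kappa_{il}\chi_i\chi_l\Big),\qquad\kappa_{il}=256N_{il}^2.
\]
For small $c$, the row sums of $(\kappa_{il})$ are at most $1/2$. Now integrate out the $\chi_l$ from last to first, using $\E e^{u\chi_l}\le e^{2pu}$ for $u\in[0,1]$. When its turn comes, $\chi_l$ has coefficient
\[
\sum_{i<l}\kappa_{il}\chi_i+2p\sum_{i>l}\kappa_{li}\le1.
\]
What remains at the end is $\exp(4p^2\sum_{i<l}\kappa_{il})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $z$ minimize $\frac12(\theta-z)^\T P(\theta-z)+\|z\|_1$ and put $u=P(\theta-z)$. First order optimality gives $\|u\|_\infty\le1$. Comparison with $z=0$, together with $P^2\preceq P\preceq I$, gives $|u|^2\le|\theta|^2$ and $\|z\|_1\le|\theta|^2/2$. On the event in question,
\[
\ip\theta{P\zeta}=\ip u\zeta+\ip z{P\zeta}\le\ip u\zeta+v|\theta|^2/2.
\]
Finally, $\E e^{\ip u\zeta}\le e^{Cv|u|^2}$ by \eqref{eq:mgf}.
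\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Start at $(z,F)=(y,E)$ and let $f=\A(zz^\T+F-yy^\T-E)$. Call $k$ tight if $|f_k|=\tau$. Stop when $\rank F$ is at most the number of tight indices. Otherwise, pick a nonzero $u$ in the range of $F$ that is orthogonal to $A_kz$ for every tight $k$. Scale it to be as long as possible subject to
\[
uu^\T\preceq F\qquad\text{and}\qquad|f_k|+2|\ip{A_kz}u|\le\tau\quad\text{for all }k.
\]
Move to $(z\pm u,F-uu^\T)$ with a fair sign. This changes $f_k$ by exactly $\pm2\ip{A_kz}u$. So $\|f\|_\infty\le\tau$ throughout, and tight indices stay tight. With probability at least $1/2$, a step lowers the rank or creates a tight index. Hence the walk stops almost surely, and we let $(y',E')$ be its final state.

Denote the steps by $s_tu_t$, where $s_t$ is the sign and $u_t=0$ after stopping. The vector $u_t$ is a function of $s_{1:t-1}$. Realize $s_t$ as the sign of $g_t$, where the $g_t$ are independent standard Gaussians. For a fixed horizon $T$ and an independent $G$, put
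\[
X=\sum_{t\le T}g_tu_t+F_T^{1/2}G.
\]
Merging the last two summands repeatedly shows that $X\sim N(0,E)$. Given the signs, the $|g_t|$ are independent with mean $\sqrt{2/\pi}$ and second moment $1$. Therefore $z_T-y=\sqrt{\pi/2}\,\E[X\mid s]$, and the error at time $T$ is
\begin{align*}
f_k&=2\sum_ts_t\ip{A_ky}{u_t}+\sum_{t\ne t'}s_ts_{t'}u_t^\T A_ku_{t'}\\
&=\E\Big[\sqrt{2\pi}\,\ip{A_ky}X+\frac\pi2\left(X^\T A_kX-\ip{A_k}E\right)\,\Big|\,s\Big].
\end{align*}
Jensen's inequality transfers the Gaussian estimates to the walk. The linear term has $L^{24}$ norm at most $C|E^{1/2}A_ky|$. By \eqref{eq:gauss}, the quadratic term has $L^{24}$ norm at most $C\|E^{1/2}A_kE^{1/2}\|_F\le C\|E\|_F$. Likewise, $z_T-y$ is $\frac\pi2\op E$-sub-Gaussian. Let $T\to\infty$ and use Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
By scaling, take $a=1$. Let $\mathcal B$ be the Frobenius unit ball of symmetric matrices. Let $\mathcal C$ be the set of $E$ such that $\|\A(E-H)\|_\infty\le\sqrt m$ for some symmetric $H$ with $\op H\le1$. This set is convex and symmetric, contains $\mathcal B$, and is invariant under translation by $\ker\A$. It suffices to cover $\rho\mathcal B$ by $e^{C\rho\sqrt m}$ translates of $\frac12\mathcal C$, and then to pick a point of $\mathcal E$ in each translate that meets $\mathcal E$.

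Let $w_i$ be orthonormal eigenvectors of the Gram matrix $(\ip{A_k}{A_l})_{k,l}$, with eigenvalues $\lambda_i$. The matrices $B_i=A_{w_i}/\sqrt{\lambda_i}$ with $\lambda_i>0$ form an orthonormal basis of $(\ker\A)^\perp$. Split the standard Gaussian on this space as $Y_1+Y_2$, where
\[
Y_1=\sum_{\lambda_i>m}g_iB_i,\qquad Y_2=\sum_{0<\lambda_i\le m}g_iB_i.
\]
Since $\sum_iA_{w_i}^2=\sum_kA_k^2\preceq mI$, the matrix $S=\sum_{\lambda_i>m}B_i^2$ satisfies $S\preceq I$. It also has $\tr S\le m$. Wick's formula gives $\E\tr Y_1^4\le3\tr S^2\le3m$. On the other hand, $\ip{A_k}{Y_2}$ has variance $\sum_{\lambda_i\le m}\lambda_iw_{ik}^2\le m$. For $u>0$, consider the symmetric convex set
\[
\mathcal K=\left\{Y_1+Y_2:\ \tr Y_1^4\le6m,\ \|\A(Y_2)\|_\infty\le u\sqrt m\right\}\subset(\ker\A)^\perp.
\]
By \citet{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. As $\P(|g_1|\le u)\ge e^{-C/u^2}$, the Gaussian measure of $\mathcal K$ satisfies $\gamma(\mathcal K)\ge\frac12e^{-Cm/u^2}$. The spectral part of $Y_1$ with eigenvalues outside $[-u,u]$ has squared Frobenius norm at most $\tr Y_1^4/u^2$. Thus
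\[
\mathcal K\subset u\,\mathcal C+(\sqrt{6m}/u)\,\mathcal B.
\]

Set $\sigma=\rho u/(4\sqrt{6m})$ and take a maximal family of disjoint translates of $\sigma\mathcal K$ with centers in $\rho\mathcal B\cap(\ker\A)^\perp$. By symmetry, $\gamma(E+\mathcal K)\ge e^{-\|E\|_F^2/2}\gamma(\mathcal K)$. So the family has at most $e^{\rho^2/(2\sigma^2)}/\gamma(\mathcal K)\le2e^{Cm/u^2}$ members. By maximality, the corresponding translates of $2\sigma\mathcal K$ cover $\rho\mathcal B\cap(\ker\A)^\perp$. We conclude that $\rho\mathcal B$ is covered by $2e^{Cm/u^2}$ translates of
\[
\frac{\rho u^2}{\sqrt m}\,\mathcal C+\frac\rho2\,\mathcal B.
\]
Iterate this for $l=0,\dots,L-1$, with radii $2^{-l}\rho$ and $u_l^2=(4/3)^l\sqrt m/(12\rho)$, where $L\ge0$ is the least integer with $2^{-L}\rho\le1/4$. The coefficients of $\mathcal C$ add up to at most $\frac1{12}\sum_l(2/3)^l\le\frac14$, and the last ball lies in $\frac14\mathcal C$. Since $2^L\le e^{8\rho}$, the number of translates is at most
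\[
2^L\exp\Big(C\rho\sqrt m\sum_l(3/4)^l\Big)\le e^{C\rho\sqrt m}.\qedhere
\]
\end{proof}

\end{document}
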